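# Limits of the Split Panel Jackknife in Nonlinear Panel Models with Large $N$, $T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much incidental parameter bias can be removed by refitting a model with individual and time effects on subpanels. The likelihood is smooth and concave, $N/T$ converges to a positive constant, and the data need not be homogeneous over time. The rules considered combine a fixed number of subpanels, each keeping a positive fraction of the individuals and periods, with bounded weights. Neither the subpanels nor the weights depend on the data. In a logit model we construct a bias term that is the same in every window of consecutive periods, so that no rule based on such windows is valid in general. The example is strictly stationary for each $N,T$, and it contradicts the jackknife theorem of Fernández-Val and Weidner (2016) as stated. If subpanels may consist of $J$ separate runs of periods, and all large subpanels identify the parameter, the minimax bias is of exact order $J^{-r}/\sqrt{NT}$ when the bound on the total weight lies strictly between the $r$th and $(r+1)$th of a sequence of Chebyshev thresholds. Assigning a growing number of long blocks to the two halves at random gives a valid five-fit jackknife with no homogeneity condition.

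## 1 Introduction

In nonlinear panel models, estimating the individual and time effects biases the estimator of the common parameters. Fernández-Val and Weidner (2016), hereafter FVW, show that the bias has the form $B/T+D/N$ and give two corrections. The analytical correction estimates $B$ and $D$ from model-specific formulas. The split panel jackknife only requires refitting the model on four half panels.

Time effects make the data heterogeneous over time, and the bias expansion of FVW is built to allow for this. Their jackknife result, however, adds a homogeneity condition (their Assumption 4.3), and their simulations show the jackknife deteriorating when a regressor has a trend. This raises the question of whether a better choice of subpanels and weights can reach the generality of the expansion. We answer it for rules that use a fixed number of subpanels of proportional size and bounded weights, all chosen independently of the data.

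Our first result is an example. In a static logit model with one regressor, the scaled bias can contain a term $\Delta$ that is identical in all subpanels made of consecutive periods. Every rule based on such subpanels that is centered for i.i.d. data then has bias $\Delta$, and contrasts between subpanels give no warning. The example satisfies all the conditions of FVW, including Assumption 4.3, which allows the law of the data to depend on $N,T$. The jackknife statement of their Theorem 4.3 therefore does not hold as written, and the limiting coverage of its confidence interval can be arbitrarily close to zero. Their bias expansion and analytical correction are not affected.

Our second result measures what is gained by allowing gaps. Suppose that each subpanel keeps at least half of the individuals and half of the periods, in at most $J$ runs, and that the absolute weights sum to at most $C$. Over models in which large subpanels identify the parameter, the minimax bias in units of $1/\sqrt{NT}$ has the following order.

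| Bound on the total weight | $1\le C<3$ | $3<C<17$ | $17<C<99$ | $99<C<577$ |
|---|---|---|---|---|
| Minimax bias | $1$ | $J^{-1}$ | $J^{-2}$ | $J^{-3}$ |

The thresholds are the values of the Chebyshev polynomials at 3. Under homogeneity, a higher-order jackknife gains powers of $1/T$. Without homogeneity it gains only powers of $1/J$.

Our third result is a repair. The lower bounds show that a generally valid rule of this kind needs both an unbounded number of runs and randomization. These two features are also enough. With randomly assigned blocks, the formula of FVW is valid under the conditions of their expansion, applied to the subpanels. Predetermined regressors are allowed, and the asymptotic variance does not increase.

**Literature review.** Half-sample bias correction goes back to Quenouille (1949), and its higher-order form to Schucany, Gray and Owen (1971). Panel versions are due to Hahn and Newey (2004), Dhaene and Jochmans (2015) and FVW; see also Chudik, Pesaran and Yang (2018). Higgins (2026) develops inference from general combinations of subsample estimators when the way the bias scales across subsamples is known. Hahn, Hughes, Kuersteiner and Newey (2022) compare the higher-order variances of jackknife corrections.

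Particular jackknives are known to be sensitive to heterogeneity. Dhaene and Jochmans (2015) discuss nonstationarity and propose tests that compare subpanels. Chambers and Kyriacou (2013) restore validity under a unit root by changing the weights. Czarnowske and Stammann (2019) find large biases in simulated unbalanced panels. We are not aware of an earlier lower bound over all choices of subpanels and weights. In our example the panel is balanced, and neither reweighting nor comparing windows gives a general remedy.

The closest precedent for our repair is Chiang, Galvao, Wei and Wu (2026), who randomize the split of individuals in a two-way quantile regression with observations that are i.i.d. over time. Our upper bounds also use half-sampling within strata (McCarthy, 1969), block deletion (Künsch, 1989) and extrapolation from Chebyshev points (Hoel and Levine, 1964). Jiao and Han (2020) study the role of bounded jackknife weights in a binomial problem.

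**Outline of the paper.** Section 2 defines the model and the class of corrections. Section 3 explains the obstruction in a closed-form example. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Estimators

### 2.1 Model

We observe $(Y_{it},X_{it})$ for $i\in[N]=\{1,\dots,N\}$ and $t\in[T]$. The conditional log-density of $Y_{it}$ is $\ell_{it}(\beta,\pi_{it})$, where $\pi_{it}=\alpha_i+\gamma_t$. The finite-dimensional parameter $\beta$ has true value $\beta^0$, and $\phi$ collects the effects. Expectations $\mathbb E_\phi$ are conditional on $\phi$. Derivatives written without arguments are evaluated at the true parameters.

All our lower bounds use the logit model with a scalar, strictly exogenous regressor,
$$
\Pr(Y_{it}=1\mid X,\phi)=\Lambda(X_{it}\beta+\alpha_i+\gamma_t),\qquad \Lambda(z)=1/(1+e^{-z}).
$$

### 2.2 Jackknife estimators

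For $A\subset[N]$ and $S\subset[T]$, let $\widehat\beta_{A,S}$ be the fixed effects maximum likelihood estimator computed from the cells in $A\times S$. Write $\widehat\beta=\widehat\beta_{[N],[T]}$, and fix $\tau\in(0,1)$. A *jackknife* is a sequence of estimators
$$
\widetilde\beta=\sum_{k=1}^K w_k\,\widehat\beta_{A_k,S_k},\qquad \sum_{k=1}^K w_k=1, \tag{2.1}
$$
with the following properties.

- The number of fits $K$ is arbitrary but fixed, and the *total weight* $\sum_k|w_k|$ is bounded by a constant.
- Each subpanel satisfies $|A_k|/N\ge\tau-o(1)$ and $|S_k|/T\ge\tau-o(1)$, with a nonrandom $o(1)$.
- The *design* $(w_k,A_k,S_k)_{k\le K}$ may depend on $N,T$ and may be random, but it is independent of the data and of $\phi$.

A *run* is a set of consecutive periods. The jackknife *uses $J$ runs* if every $S_k$ is a union of at most $J$ runs. The shape of $A_k$ is unrestricted.

The correction of FVW is
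$$
3\widehat\beta-\tfrac12\big(\widehat\beta_{[N],S}+\widehat\beta_{[N],S^c}\big)-\tfrac12\big(\widehat\beta_{A,[T]}+\widehat\beta_{A^c,[T]}\big), \tag{2.2}
$$
where $S$ is the first half of the periods and $A$ is half of the individuals. It has $K=5$, $\tau=1/2$ and total weight 5, and it uses one run.

## 3 Bias that splitting does not reveal

### 3.1 Source of the problem

This subsection is heuristic. Each individual contributes to $B$ a ratio of two time averages, whose denominator is the average information about $\alpha_i$. The jackknife works if the cross-sectional mean of these ratios is the same in a half panel as in the whole panel.

Suppose that individuals change regime at dates spread evenly over the sample. A window containing an individual's change mixes two regimes, and the ratio favors the more informative one. The fraction of individuals affected in a window $S$ is proportional to $|S|/T$. Since $B$ is divided by $|S|$, the resulting bias is proportional to $1/T$, whatever the length of the window. All windows of a given length can be alike, and yet a half panel is not like the whole.

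### 3.2 Illustrative example

The following moment estimator is a variant of the variance example in FVW. It allows an exact calculation for all window lengths and all weights.

Each individual independently switches between regimes 0 and 1 at a uniformly distributed time in $(0,T)$, in either direction with equal probability. Let $y_{it}$ be the observed fraction of the period $(t-1,t]$ spent in regime 1. For known $\delta>0$ and $m\ge0$, put
$$
h_{it}=1+\delta y_{it},\qquad m_{it}=m(1+\delta)y_{it}/h_{it}.
$$
The outcomes are conditionally independent, with $Y_{it}\sim\mathcal N(\alpha_i+\gamma_t,(\sigma^2+m_{it})/h_{it})$. On a window $S$ with $|S|\ge2$, estimate $\sigma^2$ by the average of $h_{it}\widehat e_{it}^{\,2}-m_{it}$, where $\widehat e_{it}$ is the $h$-weighted two-way residual.

Let $N\to\infty$ with $T$ fixed, so that differences of time effects are estimated consistently. Fitting $\alpha_i$ lowers the expected weighted sum of squares of individual $i$ by
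$$
\frac{\sum_{t\in S}h_{it}(\sigma^2+m_{it})}{\sum_{t\in S}h_{it}}
=\sigma^2+m\bar y_i+m\,\frac{\delta\bar y_i(1-\bar y_i)}{1+\delta\bar y_i},
$$
where $\bar y_i$ is the mean of $y_{it}$ over $S$. This variable has mean $1/2$. With probability $|S|/T$ it is uniform on $(0,1)$, and otherwise it equals 0 or 1. Hence
$$
\operatorname*{plim}_{N\to\infty}\widehat\sigma^2_S=\sigma^2-\frac{\sigma^2+m/2}{|S|}-\frac{m\,I(\delta)}{T},
\qquad I(\delta)=\int_0^1\frac{\delta y(1-y)}{1+\delta y}\,dy>0. \tag{3.1}
$$

Any weights that sum to one and remove the bias when $m=0$ leave exactly $-mI(\delta)/T$ when $m>0$. For large $\delta$ and $m/\sigma^2$, this is nearly half of the uncorrected bias. The next section obtains the same effect for maximum likelihood with $N$ proportional to $T$.

## 4 Asymptotic Theory for Jackknife Corrections

### 4.1 Asymptotic bias of subpanel estimators

**Assumption 1 (Panel models).** The following hold conditionally on $\phi$, for positive constants $c_0,\nu,h_{\min},h_{\max}$ and $\mu>4(8+\nu)/\nu$.

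(i) $N/T\to\kappa^2\in(0,\infty)$.

(ii) Individuals are independent, and each process $(Y_{it},X_{it})_t$ has $\alpha$-mixing coefficients at most $c_0m^{-\mu}$ at lag $m$.

(iii) Given the individual's current and past regressors and past outcomes, $Y_{it}$ has log-density $\ell_{it}(\beta^0,\pi^0_{it})$.

(iv) On a set containing a neighborhood of fixed radius of every $(\beta^0,\pi^0_{it})$, the function $\ell_{it}$ has four continuous derivatives. They are dominated by a variable whose moment of order $8+\nu$ is at most $c_0$.

(v) On that set, $h_{\min}\le\mathbb E_\phi[-\partial_{\pi^2}\ell_{it}(\beta,\pi)]\le h_{\max}$. After normalizing the level of the effects, the log-likelihood of the panel and of each subpanel used is almost surely strictly concave.

This is Assumption 4.1 of FVW with two points made explicit. Part (iii) conditions on past outcomes, which gives the martingale property used in their proofs. Part (v) covers the subpanels on which the model is refitted.

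Let $h_{it}=\mathbb E_\phi(-\partial_{\pi^2}\ell_{it})$ and $x_{it}=\mathbb E_\phi(-\partial_{\beta\pi}\ell_{it})/h_{it}$. For a subpanel $A\times S$, let $\Xi_{it}$ be the fitted value from the $h$-weighted regression of $x_{it}$ on individual and period indicators within that subpanel. Put $D_{\beta\pi^q}\ell_{it}=\partial_{\beta\pi^q}\ell_{it}-\Xi_{it}\partial_{\pi^{q+1}}\ell_{it}$ for $q=0,1,2$, and define
$$
\begin{aligned}
W(A,S)&=\frac1{NT}\sum_{i\in A,\,t\in S}\big\{\mathbb E_\phi(-\partial_{\beta\beta'}\ell_{it})-h_{it}\Xi_{it}\Xi_{it}'\big\},\\
B(A,S)&=\frac1N\sum_{i\in A}\frac{\sum_{t\in S}\mathbb E_\phi\big(\sum_{s\in S,\,s\le t}\partial_\pi\ell_{is}D_{\beta\pi}\ell_{it}+\frac12D_{\beta\pi^2}\ell_{it}\big)}{\sum_{t\in S}h_{it}},\\
D(A,S)&=\frac1T\sum_{t\in S}\frac{\sum_{i\in A}\mathbb E_\phi\big(\partial_\pi\ell_{it}D_{\beta\pi}\ell_{it}+\frac12D_{\beta\pi^2}\ell_{it}\big)}{\sum_{i\in A}h_{it}}.
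\end{aligned}
$$
When $W(A,S)$ is bounded away from singularity, the expansion of FVW (Lemma B.1 below) gives
$$
\sqrt{NT}\,(\widehat\beta_{A,S}-\beta^0)=L(A,S)+b(A,S)+o_P(1), \tag{4.1}
$$
where
$$
L(A,S)=\frac{W(A,S)^{-1}}{\sqrt{NT}}\sum_{i\in A,\,t\in S}D_\beta\ell_{it},\qquad
b(A,S)=W(A,S)^{-1}\Big\{\sqrt{\tfrac NT}\,B(A,S)+\sqrt{\tfrac TN}\,D(A,S)\Big\}.
$$
The term $L$ has mean zero and bounded variance, so $b$ is the asymptotic bias.

### 4.2 Subpanels of consecutive periods

Lemma C.1 provides a constant $\delta\in(0,1/2]$ and a family of symmetric densities $g_{u,v}$, indexed by $|u|,|v|\le\delta$ and supported in a common bounded interval. If $Z\sim g_{u,v}$, then
$$
\mathbb E\Lambda'(Z)=h_0(1+u),\qquad
-\tfrac12\mathbb E[Z\Lambda''(Z)]=h_0\{q_0(1+u)+v\},\qquad
\mathbb E[Z^2\Lambda'(Z)]=W_0, \tag{4.2}
$$
for positive constants $h_0,q_0,W_0$. The family can be chosen with $W_0$ as small as desired, without changing $\delta$.

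**Example 1 (Logit with a changing regressor distribution).** Take effects in $[0,4]$ and arrays $|u_{it}|,|v_{it}|\le\delta$. Independently over cells, draw $Z_{it}\sim g_{u_{it},v_{it}}$, set $X_{it}=Z_{it}-\alpha_i-\gamma_t$, and generate $Y_{it}$ from the logit model with $\beta^0=1$.

We compare two cases. Under $P_0$, the effects and both arrays are zero, so the data are i.i.d. Under $P_1$, the variables $U,\alpha_1,\dots,\alpha_N$ are independent and uniform on $[0,4)$, and
$$
\gamma_t=(U+t/T)\bmod4,\qquad j_{it}=\lfloor\alpha_i+\gamma_t\rfloor\bmod4,
$$
$$
u_{it}=\delta\,1\{j_{it}=0\},\qquad v_{it}=\delta\big(1\{j_{it}=2\}-1\{j_{it}=1\}\big).
$$
Each individual thus changes regime at most once. Define
$$
\Delta=\frac{\kappa\,\delta\,I(\delta)}{4W_0}>0.
$$

**Theorem 1 (A bias common to all windows).** *Let $N/T\to\kappa^2\in(0,\infty)$.*

*(i) The model $P_1$ satisfies Assumption 1, and $W$, $B$ and $D$ for the full panel have constant probability limits, with $W=W_0>0$. For each $N,T$, the array $(Y_{it},X_{it},\alpha_i,\gamma_t)$ is exchangeable over $i$ and strictly stationary over $t$.*

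*(ii) For any jackknife that uses one run, let $\mathbf Z=\big(\sqrt{NT}(\widehat\beta_{A_k,S_k}-\beta^0)\big)_{k\le K}$. The bounded Lipschitz distance between the law of $\mathbf Z$ under $P_1$ and the law of $\mathbf Z+\Delta(1,\dots,1)$ under $P_0$ tends to zero.*

*(iii) Under $P_1$, the estimator (2.2) of FVW satisfies*
$$
\sqrt{NT}(\widetilde\beta-\beta^0)\to_d\mathcal N(\Delta,W_0^{-1}).
$$
*For each $\kappa$, the family $g_{u,v}$ can be chosen to make the ratio of bias to standard deviation, $\Delta\sqrt{W_0}$, arbitrarily large.*

**Remark 1 (Relation to FVW).** Part (i) verifies the hypotheses of the jackknife statement in Theorem 4.3 of FVW, and part (iii) contradicts its conclusion. Their proof uses stationarity to equate the bias terms of the subpanels with those of the full panel. That step fails here because $B$ is nonlinear in time averages. The law of $\gamma_t$ depends on $T$, which their assumption permits. We do not claim a failure for a single stationary law that is fixed as $T$ grows. The proof also gives (ii) and (iii) for the linear trend $\gamma_t=t/T$.

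**Remark 2 (Tests and nonlinear rules).** By (ii), contrasts between window estimators have the same limit law under $P_1$ as for i.i.d. data. Homogeneity tests based on these contrasts, such as the one suggested in FVW, therefore do not detect the bias. Likewise, if $H$ is continuous and $H(z+c\mathbf 1)=H(z)+c$ for all $c$, then any limit law of $H(\mathbf Z)$ under $P_0$ is shifted by $\Delta$ under $P_1$.

### 4.3 Minimax bias with several runs

**Assumption 2 (Identification in subpanels).** The smallest eigenvalue of $W(A,S)$ is at least a constant $w_{\min}>0$ whenever $|A|\ge\tau N/2$ and $|S|\ge\tau T/2$.

Fix one family $g_{u,v}$. Let $\mathcal P_{NT}$ be the class of models, conditional on $\phi$ and with $\dim\beta$ bounded, that satisfy Assumptions 1 and 2 with given constants. We take the constants generous enough for the class to contain Example 1. The worst-case asymptotic bias of (2.1) is
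$$
R_{NT}(\widetilde\beta)=\sup_{\mathcal P_{NT}}\Big\|\mathbb E\sum_{k=1}^Kw_k\,b(A_k,S_k)\Big\|,
$$
where the expectation is over the design. The upper bounds below use nonrandom designs, so the results also hold with the norm inside the expectation. All limits are taken with $N/T\to\kappa^2$.

**Theorem 2 (One run versus two).**

*(i) Every jackknife that uses one run has $\liminf R_{NT}\ge\Delta/2$, however large its number of fits and its total weight.*

*(ii) For every integer $M\ge1/(1-\tau)$ there is a nonrandom jackknife with two runs, $M+1$ fits and total weight $2M-1$ such that $\limsup R_{NT}\le c/M$. The constant $c$ does not depend on $M$.*

A single gap thus removes the obstruction if the weights can be made large. To describe what is possible with given weights, let $\mathrm{Ch}_r$ be the Chebyshev polynomial of the first kind of degree $r$, and put
$$
C_r=\mathrm{Ch}_r\Big(\frac{1+\tau}{1-\tau}\Big),\qquad r=0,1,2,\dots
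$$
For $\tau=1/2$ this sequence is $1,3,17,99,577,\dots$

**Theorem 3 (Minimax bias).** *Let $r\ge0$ be an integer and let $C\ge1$. The positive constants $c,c'$ below do not depend on $J$, $K$ or the design.*

*(i) If $C<C_{r+1}$, every jackknife with total weight at most $C$ that uses $J$ runs satisfies*
$$
\liminf R_{NT}\ge c\,J^{-r}.
$$

*(ii) If $C>C_r$, then for every $J$ there is a nonrandom jackknife with total weight at most $C$ that uses $J$ runs and satisfies*
$$
\limsup R_{NT}\le c'J^{-r}.
$$

*(iii) If $C<C_{r+1}$, every jackknife with total weight at most $C$ whose sets $S_1,\dots,S_K$ are nonrandom satisfies $\liminf R_{NT}\ge c\,K^{-r}$, whatever the shape of these sets.*

Parts (i) and (ii) give the exact order $J^{-r}$ for $C_r<C<C_{r+1}$. The lower bounds use only static logit models with independent observations, while the upper bound covers dynamic models as well. Part (iii) shows that a fixed collection of deterministic interlacings, such as a split into odd and even blocks, does not solve the problem.

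### 4.4 Bias correction without homogeneity

Since $C_r\to\infty$, Theorem 3 implies that a jackknife with $R_{NT}\to0$ must use an unbounded number of runs and must choose its periods at random. The following design does both.

Divide the periods into $2M$ consecutive blocks whose sizes differ by at most one, and group adjacent blocks into $M$ pairs. Form $S$ by selecting one block from each pair with independent fair coins. Form $A$ from the individuals in the same way. Let $\widetilde\beta^{R}$ be the estimator (2.2) for this single draw of $A$ and $S$. Each observation keeps its original regressors, including any lags.

**Theorem 4 (Random block jackknife).** *Suppose that Assumption 1 holds and that $W([N],[T])\to_P W_\infty>0$, where $W_\infty$ is nonrandom. If $M\to\infty$ and $M/T\to0$, then*
$$
\sqrt{NT}(\widetilde\beta^{R}-\beta^0)\to_d\mathcal N(0,W_\infty^{-1}).
$$

The theorem requires neither Assumption 2 nor any homogeneity over individuals or periods.

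**Remark 3 (Number of blocks).** Over $\mathcal P_{NT}$, Lemmas B.2 and B.3 give $R_{NT}(\widetilde\beta^R)=O(1/M+M/T)$. The first term comes from heterogeneity, and the second from serial dependence across the gaps. The two are balanced by $M\asymp\sqrt T$. This guideline concerns only the first-order bias $b$.

## 5 Concluding remarks

Splitting a panel into consecutive windows preserves its serial dependence, but it can leave a first-order bias that no comparison of windows reveals. For a given total weight, the number of runs determines how much of this bias can be removed. Random assignment of many long blocks removes it with the same number of fits as the usual correction.

Our lower bounds do not cover data-dependent designs. Apart from the calculation in Section 3.2, they also do not cover subpanels of vanishing relative size, or weights and numbers of fits that grow with the sample, as in the leave-one-out jackknife. We do not claim that the exponent in Theorem 3(iii) is sharp, and we have not treated average partial effects.

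# Appendix

## A Notation and Norms

The letter $c$ denotes constants that do not depend on $N$, $T$ or the model within the class. We represent a subpanel by weights $(\zeta,\xi)$ on individuals and periods, in the convex set
$$
\Omega=\Big\{(\zeta,\xi)\in[0,1]^N\times[0,1]^T:\ \sum_i\zeta_i\ge\lceil\tau N/2\rceil,\ \sum_t\xi_t\ge\lceil\tau T/2\rceil\Big\}.
$$
The norm is $\|(\zeta,\xi)\|=N^{-1}\sum_i|\zeta_i|+T^{-1}\sum_t|\xi_t|$, and $\mathbf 1$ denotes the vector of ones. Arrays indexed by $(i,t)$ carry the maximum norm.

A map $F$ that is smooth near $\Omega$ is *regular* if, for every $k\ge0$,
$$
\sup_{\Omega}\big\|\mathrm d^kF[z_1,\dots,z_k]\big\|\le c_k\prod_j\|z_j\|,
$$
where $c_k$ does not depend on $N$, $T$ or the model. By the product rule, bounded multilinear operations preserve regularity. So does inversion, provided that the inverse is uniformly bounded.

## B Asymptotic Expansions

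**Lemma B.1 (FVW).** *Under Assumption 1, (4.1) holds uniformly over subpanels with $|A|\ge\tau N/2$ and $|S|\ge\tau T/2$ for which the smallest eigenvalue of $W(A,S)$ exceeds a fixed positive constant. If $W([N],[T])\to W_\infty>0$, then $L([N],[T])\to_d\mathcal N(0,W_\infty^{-1})$.*

*Proof.* For a full panel in which $W$, $B$ and $D$ converge, these statements are Corollary B.2, Theorem C.1 and the proof of Theorem 4.1 in FVW. A subpanel, with its periods relabeled in order, satisfies Assumption 1(ii)–(v). Indeed, dropping periods cannot increase mixing coefficients, and (iii) is preserved by iterated expectations.

The quantities $W,B,D$ are bounded, as the proof of the next lemma shows. Any sequence of models and subpanels therefore has a subsequence along which they converge, together with $|A|/N$ and $|S|/T$. Along it, the result of FVW gives (4.1) after rescaling. As the sequence was arbitrary, the expansion is uniform. ∎

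**Lemma B.2 (Smooth extension).** *Under Assumption 1 there are regular maps $\boldsymbol\Xi,\mathbf W,\mathbf B,\mathbf D$ on $\Omega$ with the following properties.*

*(a) At $(1_A,1_S)$, the array $\boldsymbol\Xi$ equals $\Xi$ on $A\times S$, and $\mathbf W=W(A,S)$ and $\mathbf D=D(A,S)$. If $S$ has at most $J$ runs, then $\mathbf B=B(A,S)+O(J/T)$.*

*(b) Replacing $(\zeta,\xi)$ by $(\varrho\zeta,\lambda\xi)$ multiplies the four maps by $1$, $\varrho\lambda$, $\varrho$ and $\lambda$, respectively.*

*(c) If Assumption 2 also holds, then $f=\mathbf W^{-1}(\sqrt{N/T}\,\mathbf B+\sqrt{T/N}\,\mathbf D)$ is regular and homogeneous of degree $-1$.*

*Proof.* Define averaging operators on arrays by
$$
(\mathsf Ry)_{it}=\frac{\sum_s\xi_sh_{is}y_{is}}{\sum_s\xi_sh_{is}},\qquad
(\mathsf Qy)_{it}=\frac{\sum_j\zeta_jh_{jt}y_{jt}}{\sum_j\zeta_jh_{jt}}.
$$
After division by $T$ or $N$, the numerators and denominators are bounded linear functions of $(\zeta,\xi)$, and the denominators are at least $\tau h_{\min}/2$. Hence $\mathsf R$ and $\mathsf Q$ are regular in operator norm.

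On arrays that depend only on $i$, the operator $\mathsf{RQ}$ is a stochastic matrix whose $(i,j)$ entry is at least $(h_{\min}/h_{\max})\zeta_j/\sum_l\zeta_l$. It therefore has norm at most $1-h_{\min}/h_{\max}$ on $\mathbb R^N$ modulo constants. Thus $\mathrm{Id}-\mathsf{RQ}$ has a bounded, and hence regular, inverse on this quotient. Since $\mathrm{Id}-\mathsf Q$ annihilates constants, the map
$$
\boldsymbol\Xi=\mathsf Qx+(\mathrm{Id}-\mathsf Q)(\mathrm{Id}-\mathsf{RQ})^{-1}\mathsf R(\mathrm{Id}-\mathsf Q)x,
$$
applied to each component of $x$, is well defined and regular.

This array is additive in $i$ and $t$. By construction, $\mathsf Q(x-\boldsymbol\Xi)=0$ and $\mathsf R(x-\boldsymbol\Xi)$ is constant. That constant is zero, because both operators preserve the sum weighted by $\zeta_i\xi_th_{it}$. So $\boldsymbol\Xi$ solves the normal equations of the weighted two-way regression.

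Define $\mathbf W,\mathbf B,\mathbf D$ by the formulas of Section 4.1, with $\boldsymbol\Xi$ in place of $\Xi$. Replace $\sum_{i\in A}$ by $\sum_i\zeta_i$ and $\sum_{t\in S}$ by $\sum_t\xi_t$, and let the inner sum in $\mathbf B$ run over all $s\le t$ without weights. The score has mean zero, so the covariance inequality for mixing processes gives, for $s<t$,
$$
\|\mathbb E_\phi(\partial_\pi\ell_{is}\partial_{\beta\pi}\ell_{it})\|+|\mathbb E_\phi(\partial_\pi\ell_{is}\partial_{\pi^2}\ell_{it})|
\le c(t-s)^{-\mu(1-2/(8+\nu))}\le c(t-s)^{-4}.
$$
The inner sums are therefore bounded, and the three maps are regular. At most $Jm$ periods $t\in S$ have $t-m\notin S$. Hence $\|\mathbf B-B(A,S)\|\le cT^{-1}\sum_mJm^{-3}$, which proves (a). Part (b) follows from the definitions.

For (c), fix a unit vector $e$. The normal equations give
$$
e'\mathbf We=\min_{y\text{ additive}}\frac1{NT}\sum_{i,t}\zeta_i\xi_t\big\{e'\mathbb E_\phi(-\partial_{\beta\beta'}\ell_{it})e-2h_{it}(e'x_{it})y_{it}+h_{it}y_{it}^2\big\}.
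$$
This is concave in $\zeta$ and in $\xi$ separately. The extreme points of the two factors of $\Omega$ are indicator vectors, so Assumption 2 gives $e'\mathbf We\ge w_{\min}$ on all of $\Omega$. Thus $f$ is regular, and its homogeneity follows from (b). ∎

The next argument is of a kind used to expand smooth functionals of empirical measures; see Chassagneux, Szpruch and Tse (2022).

**Lemma B.3 (Random weights).** *Let $F$ be regular and real valued. Let $H=\sum_{j\le2M}H_j$, where the $H_j$ are independent, have mean zero and satisfy $\|H_j\|\le c/M$. Suppose that $z+H\in\Omega$ almost surely, for a nonrandom $z$. Then, for $s\in[0,1]$ and $k\ge1$,*
$$
\Big|\frac{d^k}{ds^k}\mathbb EF(z+sH)\Big|\le c_kM^{-k/2}.
$$
*Moreover, $|\mathbb EF(z+H)-F(z)|\le c/M$ and $\mathbb E|F(z+H)-F(z)|^2\le c/M$.*

*Proof.* Taking conditional expectations and using convexity shows that $z+\sum_js_jH_j\in\Omega$ for all $s_j\in[0,1]$. The derivative is the sum over $(j_1,\dots,j_k)$ of
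$$
\mathbb E\,\mathrm d^kF(z+sH)[H_{j_1},\dots,H_{j_k}].
$$
Suppose that exactly $n$ indices appear only once in the tuple. If any of the corresponding $H_j$ is deleted from the point of evaluation, the expectation vanishes. The term therefore equals the expectation of an $n$-fold mixed difference, which is $O(M^{-k-n})$ by regularity. There are $O(M^{n+(k-n)/2})$ such tuples, so they contribute $O(M^{-(k+n)/2})$. This proves the first bound.

The first derivative vanishes at $s=0$, so the case $k=2$ gives the second bound. Resampling one $H_j$ changes $F(z+H)$ by $O(1/M)$. By the Efron–Stein inequality its variance is $O(1/M)$, which gives the third. ∎

## C Proofs of Section 4

### C.1 The logit example

**Lemma C.1.** *There is $\delta\in(0,1/2]$ such that, for every $\epsilon\in(0,1)$, a family of symmetric densities with a common bounded support satisfies (4.2) with $0<W_0\le\epsilon$.*

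*Proof.* The functions $f_0=1$, $f_1=\Lambda'$, $f_2=-z\Lambda''/2$ and $f_3=z^2\Lambda'$ are even and analytic. As $z\to\infty$ they behave like $1$, $e^{-z}$, $ze^{-z}/2$ and $z^2e^{-z}$. They are therefore linearly independent on $\mathbb R$, and by analyticity on $[-1,1]$. Inverting their Gram matrix gives bounded even functions $\psi_1,\psi_2$ supported on $[-1,1]$ such that $\int f_j\psi_k=1\{j=k\}$ for $0\le j\le3$. Put
$$
\delta=\min\big\{1/2,\ (\|\psi_1\|_\infty+2\|\psi_2\|_\infty)^{-1}\big\}.
$$

Let $g$ place mass $\epsilon$ uniformly on $[-1,1]$ and mass $1-\epsilon$ uniformly on $\{z_0\le|z|\le z_0+1\}$. Define $h_0=\int f_1g$, $q_0=\int f_2g/h_0$ and $W_0=\int f_3g$. For large $z_0$ we have $h_0\le\epsilon/2$, $0<q_0\le1$ and $W_0\le\epsilon$. Since $g\ge h_0$ on $[-1,1]$, the function
$$
g_{u,v}=g+h_0\{u\psi_1+(q_0u+v)\psi_2\}
$$
is a density for $|u|,|v|\le\delta$, and it satisfies (4.2). ∎

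We now compute the terms of (4.1) in Example 1. The true index is $Z_{it}$, and symmetry gives $\mathbb E_\phi[Z_{it}\Lambda'(Z_{it})]=0$. Hence $x_{it}=-(\alpha_i+\gamma_t)$. This array is additive, so $X_{it}-\Xi_{it}=Z_{it}$ in every subpanel, and
$$
D_\beta\ell_{it}=Z_{it}\{Y_{it}-\Lambda(Z_{it})\},\qquad
D_{\beta\pi}\ell_{it}=-Z_{it}\Lambda'(Z_{it}),\qquad
D_{\beta\pi^2}\ell_{it}=-Z_{it}\Lambda''(Z_{it}).
$$
The terms of $B$ and $D$ that involve $\partial_\pi\ell$ vanish by strict exogeneity.

Let $\varrho=|A|/N$ and $\lambda=|S|/T$. Write $\bar u_{i\cdot},\bar v_{i\cdot}$ for means over $S$, and $\bar u_{\cdot t},\bar v_{\cdot t}$ for means over $A$. By (4.2), $W(A,S)=\varrho\lambda W_0$ and
$$
b(A,S)=b_0(A,S)+\frac{\sqrt{N/T}}{W_0\lambda}\,\frac1{|A|}\sum_{i\in A}\frac{\bar v_{i\cdot}}{1+\bar u_{i\cdot}}
+\frac{\sqrt{T/N}}{W_0\varrho}\,\frac1{|S|}\sum_{t\in S}\frac{\bar v_{\cdot t}}{1+\bar u_{\cdot t}}, \tag{C.1}
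$$
where
$$
b_0(A,S)=\frac{q_0}{W_0}\Big(\frac{\sqrt{N/T}}{\lambda}+\frac{\sqrt{T/N}}{\varrho}\Big)
$$
is the bias under $P_0$.

The cells are independent given $\phi$, and the regressors and effects are bounded. Since $X_{it}$ has a density, it is almost surely not additive on any subpanel of size at least $2\times2$, which gives strict concavity. Thus Assumptions 1 and 2 hold with constants that do not depend on the arrays $u,v$.

We use the following fact twice. If the rows $(u_{it},v_{it})_{t\le T}$ are drawn independently over $i$ with $\mathbb Ev_{it}=0$, then $\mathbb E|\bar v_{\cdot t}|\le|A|^{-1/2}$. The last term of (C.1) is then $O(N^{-1/2})$ in $L^1$, for each subpanel and with a uniform constant.

### C.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Rotation preserves the uniform law on the circle $[0,4)$, so $(\gamma_t)$ is strictly stationary. The pair $(Y_{it},X_{it})$ can be written as a fixed function of $\alpha_i+\gamma_t$ and i.i.d. noise. This gives stationarity and exchangeability. The conditional law of the data depends only on the sums $\alpha_i+\gamma_t$, so it is unaffected by normalizing the effects.

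Condition on $U$ and on the design. The rows of $(u,v)$ are i.i.d. and each $j_{it}$ is uniform on $\{0,1,2,3\}$. Hence $\mathbb Ev_{it}=0$, and the last term of (C.1) is negligible.

Let $S$ be a run. Up to $O(1/T)$, the fractions of $S$ that an individual spends in the four regimes equal the fractions $y_0,\dots,y_3$ of a uniformly placed arc of length $\lambda\le1$ that lie in the four unit arcs of the circle. We have $\mathbb Ey_1=\mathbb Ey_2$ and $y_0y_2=0$. The product $y_0y_1$ is positive only if the arc covers the point 1. This event has probability $\lambda/4$, and on it $y_0$ is uniform and $y_1=1-y_0$. Therefore
$$
\mathbb E\,\frac{\delta(y_2-y_1)}{1+\delta y_0}
=\delta\,\mathbb E\Big[y_1-\frac{y_1}{1+\delta y_0}\Big]
=\frac{\lambda\,\delta\,I(\delta)}4 .
$$
The factor $\lambda$ cancels in (C.1). By the law of large numbers for bounded variables,
$$
b(A,S)-b_0(A,S)\to\Delta\quad\text{in }L^1, \tag{C.2}
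$$
with a bound that is uniform over $U$ and over the admissible $A$ and $S$. For the full panel, the same calculation gives $B\to_Pq_0+\delta I(\delta)/4$ and $D\to_Pq_0$. This proves (i).

Under both models, and given $\phi$, the variables $D_\beta\ell_{it}$ are independent and bounded, with mean zero and variance $W_0$. The vector $(L(A_k,S_k))_k$ therefore has the same conditional covariance matrix under $P_0$ and $P_1$. By the Lindeberg theorem, its distance from the Gaussian law with that covariance tends to zero, uniformly over $\phi$ and the design. Combining this with (4.1) and (C.2) proves (ii).

For (2.2), the terms $b_0$ cancel in the limit, since $3-2-1=0$ for each of the two components. The terms $L$ combine to $L([N],[T])+o_P(1)$. This gives the limit in (iii). Finally, $\Delta\sqrt{W_0}=\kappa\delta I(\delta)/(4\sqrt{W_0})$ is unbounded over the families in Lemma C.1. ∎

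*Proof of Theorem 2.* (i) Since the weights are bounded and sum to one, (C.2) gives $\mathbb E\sum_kw_k\{b(A_k,S_k)-b_0(A_k,S_k)\}\to\Delta$, where the expectation is over the design and $\phi$. For each $N,T$, choose a value of $\phi$ at which the expectation over the design is at least this average. The resulting model and $P_0$ both belong to $\mathcal P_{NT}$, and their biases differ by at least $\Delta-o(1)$. One of the two biases is at least $\Delta/2-o(1)$ in absolute value.

(ii) Divide the individuals and the periods into $M$ consecutive blocks each, with sizes differing by at most one. Let $\widehat\beta_{(j)}$ omit the $j$th block of both, and set
$$
\widetilde\beta=M\widehat\beta-\frac{M-1}M\sum_{j=1}^M\widehat\beta_{(j)}.
$$
Let $e_j$ be the indicator vector of the two omitted blocks. Then $\|e_j\|=O(1/M)$ and $\sum_je_j=\mathbf 1$. Homogeneity gives $\mathrm df(\mathbf 1)[\mathbf 1]=-f(\mathbf 1)$, so by regularity
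$$
\frac1M\sum_jf(\mathbf 1-e_j)=\Big(1+\frac1M\Big)f(\mathbf 1)+O(M^{-2}).
$$
By Lemma B.2(a), the bias is $f(\mathbf 1)/M+O(1/M)+o(1)$, uniformly over $\mathcal P_{NT}$. ∎

### C.3 Proof of Theorem 3

*Parts (i) and (iii).* We construct arrays $u,v$ whose contribution to (C.1) is nearly the same in all the subpanels that the design can use. Until Step 4, the constants in $O(\cdot)$ depend only on $r$ and $\tau$.

*Step 1: a polynomial.* Define
$$
P(y)=1-\frac1{C_{r+1}}\,\mathrm{Ch}_{r+1}\Big(\frac{1+\tau-2\tau y}{1-\tau}\Big)=\sum_{k=0}^r\theta_ky^{k+1}.
$$
There is no constant term because $P(0)=0$. On $[1,1/\tau]$ we have $|P-1|\le1/C_{r+1}$. With $\lambda_k=|S_k|/T$, every realization of the design therefore satisfies
$$
\sum_kw_kP(1/\lambda_k)\ge1-C/C_{r+1}-o(1). \tag{C.3}
$$

*Step 2: a random time profile.* Give $\mathbb R^T$ the inner product $\langle y,z\rangle=T^{-1}\sum_ty_tz_t$, with norm $\|\cdot\|_2$. Fix $\epsilon\in(0,1)$. There is a nonrandom subspace of dimension at most $d$, with orthogonal projection $\Pi$, such that
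$$
\|1_S-\Pi1_S\|_2^2\le\epsilon
$$
for every set $S$ that the design can produce, once $T$ is large.

- In case (iii), take the span of the $1_{S_k}$, with $d=K$.
- In case (i), take the functions that are constant on $d=\lceil4J/\epsilon\rceil$ consecutive blocks of nearly equal size. The indicator $1_S$ is constant on all but $2J$ blocks, and each block has at most $2T/d$ periods.

Let $(e_j)$ be an orthonormal basis of this subspace. Put $G=d^{-1/2}\sum_j\eta_je_j$, with independent standard normal $\eta_j$. Let $\widetilde G_t$ be $G_t$ clipped to $[-1/\epsilon,1/\epsilon]$. The means of these profiles over $S$ are
$$
V_S^0=\lambda^{-1}\langle G,1_S\rangle,\qquad V_S=\lambda^{-1}\langle\widetilde G,1_S\rangle.
$$
The variable $\sqrt d\,V_S^0$ is centered normal with variance $\|\Pi1_S\|_2^2/\lambda^2=1/\lambda+O(\epsilon)$.

To control the clipping we use the Maurey–Pisier inequality (Pisier, 1986). For a Lipschitz function $F$ of a standard Gaussian vector and $q\ge1$, it states that $\mathbb E|F-\mathbb EF|^q\le c_q\,\mathbb E|\nabla F|^q$, with $c_q$ independent of the dimension. The function $F=V_S-V_S^0$ is odd in $\eta$, so it has mean zero. By Bessel's inequality,
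$$
|\nabla F|\le\lambda^{-1}d^{-1/2}\big\|1\{|G|>1/\epsilon\}\big\|_2\le\lambda^{-1}d^{-1/2}\epsilon\,\|G\|_2 .
$$
All moments of $\|G\|_2^2=d^{-1}\sum_j\eta_j^2$ are bounded uniformly in $d$. It follows that
$$
d^k\,\mathbb EV_S^{2k}=(2k-1)!!\,\lambda^{-k}+O(\epsilon),\qquad 1\le k\le r+1. \tag{C.4}
$$

*Step 3: types of individuals.* For $l=1,\dots,r$, let $s_l=\delta\epsilon l/r$. A row of type $l$ has $u_{it}=s_l\widetilde G_t$ and $v_{it}=-u_{it}$, so both are bounded by $\delta\le1/2$. By the symmetry of $V_S$ and (C.4),
$$
\Psi_l(S):=\mathbb E\frac{\bar v_{i\cdot}}{1+\bar u_{i\cdot}}
=\mathbb E\frac{s_l^2V_S^2}{1-s_l^2V_S^2}
=\sum_{k=1}^rs_l^{2k}\,\mathbb EV_S^{2k}+O\big((\delta\epsilon)^{2r+2}d^{-r-1}\big).
$$
A row of type 0 has $u_{it}=-v_{it}=\pm\delta$, with a fair random sign that is constant over time. For this type, $\Psi_0=\delta^2/(1-\delta^2)$.

Put $a_0=\theta_0/\Psi_0$. If $r\ge1$, let $a_1,\dots,a_r$ solve the Vandermonde system
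$$
\sum_{l=1}^ra_ls_l^{2k}=\frac{\theta_k\,d^k}{(2k-1)!!},\qquad k=1,\dots,r.
$$
The matrix with entries $(l/r)^{2k}$ is fixed and invertible, so $\sum_{l\ge1}|a_l|=O(d^r(\delta\epsilon)^{-2r})$. Combining the last two displays with (C.4) gives
$$
\sum_{l=0}^ra_l\Psi_l(S)=\sum_{k=0}^r\theta_k\lambda^{-k}+O(\epsilon)=\lambda P(1/\lambda)+O(\epsilon). \tag{C.5}
$$
The sum $\bar a=\sum_{l=0}^r|a_l|$ is positive, and it is at most $c_\epsilon d^r$ for a constant $c_\epsilon$ that does not depend on $d$.

*Step 4: the model.* Draw the rows independently of each other and of the design. Give each row type $l$ with probability $|a_l|/\bar a$, and multiply its $v$ by the sign of $a_l$. Then $\mathbb Ev_{it}=0$, so the last term of (C.1) is negligible. By (C.1), (C.3) and (C.5),
$$
\mathbb E\sum_kw_k\{b(A_k,S_k)-b_0(A_k,S_k)\}\ge\frac{\kappa}{W_0\bar a}\Big(1-\frac C{C_{r+1}}-cC\epsilon\Big)-o(1).
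$$
Choose $\epsilon$, depending only on $C$, $r$ and $\tau$, so that the bracket is positive. The right side is then at least $c\,d^{-r}-o(1)$.

For each $N,T$, fix a realization of the arrays for which the expectation over the design is at least this large, and set the effects to zero. This model and $P_0$ both belong to $\mathcal P_{NT}$, and their biases differ by at least $c\,d^{-r}-o(1)$. Since $d\le5J/\epsilon$ in case (i) and $d=K$ in case (iii), both lower bounds follow.

*Part (ii).* The uncorrected estimator has bounded bias. This settles $r=0$, and also any bounded range of $J$. Assume now that $r\ge1$.

*Step 1: weights.* For distinct $p_0,\dots,p_r\in[\tau,1]$, let $\omega_l$ be the Lagrange weights for extrapolating from the nodes $1/p_l$ to zero. They satisfy
$$
\sum_l\omega_l=1,\qquad\sum_l\omega_lp_l^{-k}=0\quad(1\le k\le r). \tag{C.6}
$$
Suppose that the nodes are the extremal points of $\mathrm{Ch}_r((1+\tau-2\tau y)/(1-\tau))$ on $[1,1/\tau]$. The values $\pm1$ of this polynomial and the signs of the $\omega_l$ then alternate together, so $\sum_l|\omega_l|=C_r$. By continuity we can choose rational $p_l\in[\tau,1]$ with $\sum_l|\omega_l|\le C$. Let $n_0$ be a common denominator. We may assume $J\ge n_0$, and we put $M=\lfloor J/n_0\rfloor$.

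*Step 2: subpanels.* Divide the periods into $Mn_0$ consecutive blocks with sizes differing by at most one, and group them into $M$ strata of $n_0$ blocks. Do the same for the individuals. A subpanel of level $p$ selects $pn_0$ blocks in each of the $2M$ strata. It has at most $J$ runs and keeps a fraction $p+o(1)$ of each dimension.

Let $\bar\beta_p$ be the average of the estimators over all subpanels of level $p$, and set $\widetilde\beta=\sum_l\omega_l\bar\beta_{p_l}$. This is a nonrandom jackknife. By Lemma B.2, its bias is
$$
\sum_l\omega_l\,\mathbb E_{p_l}f(1_A,1_S)+o(1),
$$
where $\mathbb E_p$ averages over the subpanels of level $p$.

*Step 3: cancellation.* Write $(1_A,1_S)=p\mathbf 1+\sum_jH_j$, with one term for each stratum. Under $\mathbb E_p$, the $H_j$ satisfy the conditions of Lemma B.3. Taylor's theorem and the homogeneity of $f$ give
$$
\mathbb E_pf(1_A,1_S)=\frac1p\sum_{k=0}^{2r-1}\frac1{k!}\sum_{j_1,\dots,j_k}\mathbb E_p\,\mathrm d^kf(\mathbf 1)\Big[\frac{H_{j_1}}p,\dots,\frac{H_{j_k}}p\Big]+O(M^{-r}). \tag{C.7}
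$$

On a block with selection indicator $\chi$, the vector $H_j/p$ equals $\chi/p-1$. Consider a product of $n\ge1$ factors $\chi/p$ from one stratum that involves $s$ distinct blocks. Its mean is
$$
p^{-n}\,\frac{pn_0(pn_0-1)\cdots(pn_0-s+1)}{n_0(n_0-1)\cdots(n_0-s+1)}.
$$
Since $1\le s\le n$, this is a polynomial in $1/p$ of degree at most $n-1$. The same holds for a product of $n$ factors $\chi/p-1$.

The strata are independent. A tuple in (C.7) that involves $m$ distinct strata therefore contributes a linear combination of $p^{-1},\dots,p^{-(k-m+1)}$, with coefficients that do not depend on $p$. If $k-m<r$, this contribution is annihilated by (C.6). If $k-m\ge r$, there are $O(M^m)$ such tuples and each contributes $O(M^{-k})$, for a total of $O(M^{-r})$. The bias is thus $O(M^{-r})+o(1)$ uniformly over $\mathcal P_{NT}$, and $M\ge J/(2n_0)$. ∎

### C.4 Proof of Theorem 4

Take $\tau=1/2$. By passing to subsequences, we may condition on effects for which $W([N],[T])\to W_\infty$. Write $W,B,D,L,\Xi$ for the quantities of the full panel.

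The weights $(1_{[N]},1_S)$ have mean $(1_{[N]},\frac12 1_{[T]})$. Their deviation from this mean is a sum of $M$ independent centered terms of norm $O(1/M)$. They belong to $\Omega$ for large $T$, because $|S|=T/2+O(M)$. The set $S$ has at most $M=o(T)$ runs. Lemmas B.2 and B.3 therefore give
$$
W([N],S)=\tfrac12W+o_P(1),\qquad B([N],S)=B+o_P(1),\qquad D([N],S)=\tfrac12D+o_P(1),
$$
together with
$$
\max_{i,t}\ \mathbb E\big\|\boldsymbol\Xi_{it}(1_{[N]},1_S)-\Xi_{it}\big\|^2=O(1/M).
$$
In particular, Lemma B.1 applies to this subpanel with probability approaching one.

The scores $\partial_\pi\ell_{it}$ are uncorrelated, have bounded variances and are independent of the design. Replacing the subpanel projection by $\Xi$ in $L([N],S)$ thus changes it by $O_P(M^{-1/2})$. The same statements hold for $S^c$. Averaging the two expansions gives
$$
\sqrt{NT}\Big\{\tfrac12\big(\widehat\beta_{[N],S}+\widehat\beta_{[N],S^c}\big)-\beta^0\Big\}
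=L+W^{-1}\Big(2\sqrt{\tfrac NT}B+\sqrt{\tfrac TN}D\Big)+o_P(1).
$$
The same argument for the split of the individuals gives
$$
\sqrt{NT}\Big\{\tfrac12\big(\widehat\beta_{A,[T]}+\widehat\beta_{A^c,[T]}\big)-\beta^0\Big\}
=L+W^{-1}\Big(\sqrt{\tfrac NT}B+2\sqrt{\tfrac TN}D\Big)+o_P(1).
$$
Subtracting both from three times the expansion for the full panel yields $\sqrt{NT}(\widetilde\beta^R-\beta^0)=L+o_P(1)$. The conclusion follows from Lemma B.1. ∎
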